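# Worst-Case Bounds for Sales Incentives in a Decentralized Logistics Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sea cargo carrier gives the sales agent at each port an aggregate booking limit on each route, and the agents book cargo to maximize their commissions. Caliskan Demirag and Swann showed that, under two particular incentives, the ratio of centralized revenue to the best decentralized revenue is unbounded. We study every common incentive that depends on the price and the number of legs and, for each number of legs, is strictly increasing in price or zero. Let each route have at most $m$ legs. If no route revisits a port, the best worst-case ratio is $\Theta(\sqrt m)$. Paying the price divided by the square root of the number of legs attains it, for any number of routes and any capacities. If the carrier may choose among $K$ incentives after seeing the data, the best ratio is $\Theta(Km^{1/(2K)})$ for $K\le\log_2m$ and $\Theta(\log m)$ for larger $K$. If a route may visit a port $\nu$ times, $2\le\nu\le m/2$, every menu loses $\Omega(\sqrt{\nu m})$ in the worst case, and the square-root incentive loses $O(\sqrt{\nu m}\log^3m)$. The upper bounds are existence results, with the agents' ties resolved as the carrier expects.

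## 1 Introduction

### 1.1 Motivation

A booking limit tells a sales agent how many containers he may sell, but it does not tell him which ones. When several agents share a ship, this matters. One agent may fill his limit with long-haul cargo that blocks the ports downstream. Another may fill it with cheap short-haul cargo although the ship is otherwise empty. Headquarters can influence these choices only through the limits and the commission rule.

Caliskan Demirag and Swann [7] formulated this situation as the *Capacity Allocation Problem (CAP)*. Their Theorems 1 and 2 show that optimal limits can be arbitrarily worse than central control, both when agents are paid on total revenue and when they are paid on revenue per leg (rev/leg). On a cycle of $n$ ports, their examples lose factors of about $n/2$ and $n/3$. They also observe that each example is solved optimally by the other incentive. This leaves open how large the loss can be, whether a different incentive does better, and how much is gained by having several incentives to choose from.

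In this paper we answer these questions up to constant factors for networks without revisitations, and up to a polylogarithmic factor for networks with them. Both incentives of [7] have a worst-case loss linear in the route length $m$. Without revisitations, the best single incentive loses order $\sqrt m$, the best pair loses order $m^{1/4}$, and the best large menus lose order $\log m$. Once a route may call twice at a port, no menu does better than order $\sqrt m$.

### 1.2 Literature Review

The closest work is [7], whose model we use. We know of no earlier upper bound on the loss in that model, and of no lower bound that covers a general class of incentives. Our other sources are in auctions, call admission and probabilistic combinatorics.

Ranking bids by value over the square root of bundle size is due to Lehmann, O'Callaghan and Shoham [9], who prove a square-root guarantee for single-minded bidders. We borrow their score. Their greedy algorithm accepts or rejects each bid separately, which headquarters cannot do in *CAP*. Moreover, lowering an agent's limit on one route can change what he books on all the others.

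Classifying requests by length is a standard source of logarithmic bounds in online call admission [4, 10]. Barhum et al. [5] study the trade-off between the amount of advice, and hence the number of available strategies, and the competitive ratio. Our menus use the same classification idea. The loss in our setting comes from delegation, since headquarters knows all the data.

Our rounding problem resembles cooperative coloring, where a nearly logarithmic loss is unavoidable even for forests [1, 6]. We avoid such a loss by applying the Lovász Local Lemma repeatedly, a technique used by Alon [2] and Feige [8].

Section 2 gives the model and Section 3 the results. Section 4 concludes. The proofs are in the Appendix.

## 2 Models

A *route* $r$ is a closed sequence of ports with a positive integer ship capacity $cap_r$. Consecutive ports are distinct and form a *leg*. An origin-destination (O-D) pair $k$ has price $p_k>0$ and integer demand $d_k$. On each route $r$ that serves it, pair $k$ uses a fixed stretch of $\ell_k^r$ consecutive legs starting at its origin. In our examples this is the shortest such stretch. The pairs that originate at port $i$ form the set $OD_i$ and are sold by agent $i$.

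Each route has at most $m$ legs and visits each port at most $\nu$ times. The number of routes is unrestricted. Logarithms are to base 2, and all constants in $O$, $\Omega$ and $\Theta$ are absolute.

A *booking* is a nonnegative integer vector $y=(y_k^r)$ with $\sum_r y_k^r\le d_k$ for all $k$. It is *feasible* if each leg of each route $r$ carries at most $cap_r$ containers. Its revenue is $\sum p_ky_k^r$. A *fractional booking* need not be integer.

An *incentive* is a function $f(p,\ell)\ge0$, common to all agents, such that each $f(\cdot,\ell)$ is strictly increasing or identically zero. It pays the commission $w_k^r=f(p_k,\ell_k^r)$ per container. We call $(k,r)$ an *option* if $w_k^r>0$, and agents book only options. Total revenue is $f=p$ and rev/leg is $f=p/\ell$.

We consider the following problems.

- ***Agent Problem (AP)***: Given nonnegative integer limits $a_i^r$, agent $i$ chooses his bookings to maximize $\sum_{k\in OD_i}\sum_r w_k^ry_k^r$ subject to $\sum_{k\in OD_i}y_k^r\le a_i^r$ for all $r$. This is a transportation problem.
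- ***Capacity Allocation Problem (CAP)***: A feasible booking is *implementable* if, for some limits, each agent's part of it solves his *AP*. The largest revenue of an implementable booking is $F_f$.
- ***Central Problem (CP)***: The largest revenue of a feasible booking is $F_{CP}$.

As in [7, Section 4.2], an agent with several optimal solutions uses the one that headquarters predicts. Remark 1 shows that a perturbation removes the need for this convention.

A *menu* $\mathcal M$ is a finite set of incentives. Headquarters sees the instance and then chooses one incentive from $\mathcal M$ for the whole network. The *loss* of the menu on the instance is $F_{CP}/\max_{f\in\mathcal M}F_f$. The best achievable worst-case loss is
$$\rho(K,m,\nu)=\inf_{|\mathcal M|\le K}\ \sup_{\text{instances}}\ \frac{F_{CP}}{\max_{f\in\mathcal M}F_f}.$$

## 3 Solution Approaches

### 3.1 Total Revenue and Revenue per Leg

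We first determine the loss under the two incentives of [7].

**Proposition 1** *Let $m\ge3$ and $\nu\ge1$. The worst-case loss of the total revenue incentive is exactly $m$. That of the rev/leg incentive lies between $m-1$ and $m$.*

The upper bounds follow from the Conservative Allocation heuristic of [7], in which the limits on a route add up to at most the ship capacity.

### 3.2 Alternative Agent Incentives

Total revenue favors long hauls too much, and rev/leg favors them too little. The *square-root incentive* $f=p/\sqrt\ell$ balances the two errors. For powers of two $\alpha<\beta$, we also define the *band incentive*
$$f_{\alpha,\beta}(p,\ell)=\begin{cases}p/\sqrt\ell&\text{if }\alpha\le\ell<\beta,\\0&\text{otherwise.}\end{cases}$$

**Proposition 2** *There is an absolute constant $c_0>0$ with the following property. Let $\nu=1$, and suppose that a feasible booking with revenue $V^\circ$ uses only stretches with $\alpha\le\ell<\beta$. Then $F_{f_{\alpha,\beta}}\ge c_0\sqrt{\alpha/\beta}\,V^\circ$.*

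The allocation is built in three steps.

1. Group the options by length and by the place where they start, and give each group a capacity budget derived from the given booking.
2. Find a commission threshold for each agent and route at which the agents' fractional bookings respect these budgets.
3. Round the bookings, and set each limit equal to the number of containers booked.

The main difficulty is in Step 3. A container whose commission exceeds its threshold cannot be dropped, because the agent would then book it in place of another one. We must find room for every such container while keeping a constant share of the revenue.

### 3.3 Theoretical Results for CAP

Our main result gives the order of the best loss for every menu size.

**Theorem 1** *Let $m\ge2$, $K\ge1$ and $\kappa=\min\{K,\lfloor\log m\rfloor\}$. Then*
$$\rho(K,m,1)=\Theta\big(\kappa\,m^{1/(2\kappa)}\big).$$
*A menu of band incentives attains the upper bound. For $K=1$ the bound is $\Theta(\sqrt m)$ and is attained by the square-root incentive. Moreover, every menu of $K$ incentives loses $\Omega(m^{1/(2K)})$ on some network with a single route and no revisitations.*

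Thus the unbounded loss found in [7] persists for every fixed finite menu, even on one cycle. Our examples offer each agent cargo of many lengths, with prices close to $\sqrt\ell$. The best length depends on how many other agents have cargo, which the commission does not reflect.

Revisitations change the answer, because one limit then covers several departures from the same port.

**Theorem 2** *Let $2\le\nu\le m/2$.*

*(a) There is a single-route instance on which every menu loses at least $\sqrt{\nu m}/6$.*

*(b) The square-root incentive loses $O(\sqrt{\nu m}\,\log^3m)$ on every instance.*

*(c) There is a menu of two incentives that loses at most $5\nu\sqrt m$ on every instance.*

In particular, $\rho(K,m,2)=\Theta(\sqrt m)$ for all $K\ge2$.

**Remark 1** *The upper bounds remain valid within a factor of two if the commission on each option is multiplied by an arbitrary number in $[1,2]$. For generic multipliers, every AP has a unique optimal solution under all limits.*

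## 4 Conclusions

On networks without revisitations, the square-root incentive reduces the worst-case loss from order $m$ to order $\sqrt m$, and no single incentive in our class does better. Further incentives lower the loss at the rate given in Theorem 1. With revisitations, aggregate limits cause a loss that no menu can remove.

The results have limitations. The constants in Theorem 1 are far apart, and we have not tried to optimize them. Our allocation uses a fixed point, and we do not give a polynomial-time algorithm for it. Finally, the bounds of Theorem 2 leave a factor of up to $\log^3m$ when $K=1$ or $\nu$ is unbounded.

## 5 Appendix

### 5.1 Conservative Allocation

**Lemma 1** *Let $y$ be a fractional booking on options with $\sum_ky_k^r\le cap_r$ for every route. Then some implementable booking pays at least as much total commission as $y$.*

**Proof.** Maximizing commission under these constraints is a transportation problem, so it has an integer optimum. This optimum is feasible. Set each limit equal to the number of containers that the agent books on the route. An improvement for one agent within his limits would contradict optimality. ■

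**Proof. (Proposition 1)** Let $y^*$ solve *CP*. Then $\sum_k\ell_k^ry_k^{*r}\le m\,cap_r$ for every route. For total revenue, apply Lemma 1 to $y^*/m$. For rev/leg, apply it to $(\ell_k^ry_k^{*r}/m)$. In both cases the commission is at least $F_{CP}/m$, and revenue is at least commission.

For the lower bounds, take a cycle of $m$ ports with capacity one. For total revenue, give every agent a one-leg container at price $1$ and an $(m-1)$-leg container at price $1+\eta$. Any agent with a positive limit books the long container, and any two long containers overlap. Hence the loss is at least $m/(1+\eta)$.

For rev/leg, give only one agent demand: a one-leg container at price $1$ and an $(m-1)$-leg container at price $m-1-\eta$. He books the short one first, and both do not fit. The loss is $m-1-\eta$. Let $\eta\to0$. ■

### 5.2 Commission Thresholds

Fix the incentive $f_{\alpha,\beta}$. Suppose that some options are declared *active*, in such a way that for each agent and route either all or none of his options on that route are active. Partition the active options into *groups*. Each group $G$ lies on one route and has a scale $h_G\ge1$, with $\ell_k^r\ge h_G$ for all $(k,r)\in G$. Write $y(G)=\sum_{(k,r)\in G}y_k^r$, and let $A_G$ be the set of agents with an option in $G$.

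Let $y^*$ be a feasible booking on active options, with revenue $V$. For a group $G$ on route $r$, put
$$H_G=\sum_{i\in A_G}\ \sum_{k\in OD_i}\sqrt{\ell_k^r}\;y_k^{*r}.$$
This sum includes all containers that these agents ship on $r$ in $y^*$, whatever their group.

**Lemma 2** *For every $\Gamma\ge\sqrt{\beta/\alpha}$ there are a fractional booking $y$ on active options and a set $M$ of O-D pairs such that:*

*(i) $y(G)\le H_G/(\Gamma\sqrt{h_G})$ for every group;*

*(ii) the revenue of $y$ is at least $V/\Gamma$;*

*(iii) $y$ books all demand of the pairs in $M$, and every feasible booking $\hat y$ that does the same and has support contained in that of $y$ is implementable.*

**Proof.** Put $b_G=H_G/(\Gamma\sqrt{h_G})$ and fix $\Lambda>\max w_k^r$. For numbers $\lambda_G\in[0,\Lambda]$, define the thresholds
$$\theta_i^r=\sum_{G\text{ on }r:\ i\in A_G}\lambda_G .$$
Below, $i$ always denotes the origin of $k$.

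Consider a game with two players. The first chooses a fractional booking $y$ on active options to maximize $\sum(w_k^r-\theta_i^r)y_k^r$. The second chooses $\lambda$ to maximize $\sum_G\lambda_G(y(G)-b_G)$. The strategy sets are compact and convex, and each payoff is continuous and linear in the player's own strategy. Kakutani's fixed point theorem therefore gives an equilibrium $(y,\lambda)$.

If $y(G)>b_G$, then $\lambda_G=\Lambda$. Every option in $G$ then has a negative coefficient, so $y(G)=0$, a contradiction. This proves (i). Also, $\lambda_G>0$ implies $y(G)=b_G$.

Let $u_k$ be the maximum of $0$ and the values $w_k^r-\theta_i^r$ over the active options of $k$. Put $M=\{k:u_k>0\}$ and $U=\sum_ku_kd_k$. Optimality of $y$ shows that it books all demand in $M$, and that
$$w_k^r\le u_k+\theta_i^r\quad\text{on active options, with equality if }y_k^r>0.\tag{1}$$
Since $p_k=\sqrt{\ell_k^r}\,w_k^r$, applying (1) to $y^*$ gives
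$$V\le\sqrt\beta\,U+\sum_G\lambda_GH_G.$$
Applying the equality in (1) to $y$, and using $\theta_i^r\ge\lambda_G$ on $G$, gives
$$\sum p_ky_k^r\ \ge\ \sqrt\alpha\,U+\sum_G\sqrt{h_G}\,\lambda_G\,y(G)\ =\ \sqrt\alpha\,U+\frac1\Gamma\sum_G\lambda_GH_G .$$
These two inequalities prove (ii).

For (iii), set $a_i^r=\sum_{k\in OD_i}\hat y_k^r$. Inactive options have limit zero. By (1), every solution of agent $i$'s problem pays at most $\sum_{k\in OD_i}u_kd_k+\sum_r\theta_i^ra_i^r$. His part of $\hat y$ pays exactly this amount. ■

### 5.3 Rounding

Suppose now that the groups on each route are partitioned into *sections*, and that options in different sections use disjoint legs. Suppose also that each group has a binary *codeword* of length $D_G$. Within a section we require that no codeword is a proper prefix of another, and that distinct groups with the same codeword use disjoint legs.

**Lemma 3** *There is an absolute constant $\delta>0$ with the following property. Let $y$ be a fractional booking on active options that books all demand in $M$. Suppose that $y(G)\le\omega_G\,cap_r$ for each group $G$ on each route $r$, where*
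$$\omega_G\le8^{-D_G}\quad\text{for every group},\qquad\sum_{G\text{ in the section}}\exp\big(-\omega_G^{-1/3}\big)\le\delta\quad\text{for every section}.\tag{2}$$
*Then some feasible booking with support contained in that of $y$ books all demand in $M$ and earns at least a quarter of the revenue of $y$.*

Groups with $\omega_G=0$ carry nothing and are ignored.

We use two standard results [3]. By Hoeffding's inequality, a sum of $N$ independent indicators, each with mean at least $1/2$, is below $N/3$ with probability at most $\exp(-N/18)$. The Local Lemma concerns events $B_c$, each mutually independent of all but its neighbors. If numbers $\xi_c\in(0,1)$ satisfy
$$\Pr[B_c]\le\xi_c\prod_{c'\text{ a neighbor of }c}(1-\xi_{c'})\quad\text{for all }c,$$
then some outcome avoids all the events.

**Proof.** Since $2>6^{1/3}$, there is an integer $t_0\ge2$ such that
$$3^{-1-(t+1)/3}\,\lfloor2^t/t^2\rfloor\ \ge\ 36\cdot2^{(t+1)/3}\qquad\text{for all }t\ge t_0.\tag{3}$$
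Put $\delta=\min\{1/150,\ \exp(-2^{t_0/3})\}$. By (2), every $\omega_G$ is at most $2^{-t_0}$.

Give each section of route $r$ exactly $cap_r$ *slots*. A *ticket* $\tau$ consists of a slot and a group $G$ of that section. It inherits the codeword of $G$ and the weight $\omega_\tau=\omega_G$.

Split each pair $k$ into $d_k$ containers, called *mandatory* if $k\in M$. For a container $c$ of pair $k$ and a ticket $\tau$ whose group contains $(k,r)$, put $z_{c\tau}=y_k^r/(d_k\,cap_r)$. Otherwise put $z_{c\tau}=0$. Then
$$\sum_cz_{c\tau}\le\omega_\tau,\qquad z_c:=\sum_\tau z_{c\tau}=\frac1{d_k}\sum_ry_k^r\le1,$$
and $z_c=1$ for mandatory containers. The tickets with $z_{c\tau}>0$ lie in distinct slots, because a pair has at most one option on each route.

We will assign containers to distinct tickets with $z_{c\tau}>0$, so that the tickets used in any one slot have the same codeword. The containers in a slot then use disjoint legs. Each leg is used by at most one section, so the resulting booking is feasible.

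*Step 1: a provisional assignment.* Independently for each slot, draw a uniformly random bit string. If the codeword of a ticket $\tau$ of group $G$ is a prefix of this string, give $\tau$ to at most one container, choosing $c$ with probability $2^{D_G}z_{c\tau}$. These probabilities sum to at most one by (2).

Container $c$ receives $\tau$ with probability $z_{c\tau}$, independently across slots. It therefore receives some ticket with probability at least $1-\exp(-z_c)\ge z_c/2$. Keep one ticket for each such container. Fix an outcome whose revenue is at least half that of $y$.

*Step 2: reserves for mandatory containers.* A ticket has *level* $t$ if $2^{-t-1}<\omega_\tau\le2^{-t}$. All levels are at least $t_0$, and $\sum_{t\ge2}t^{-2}<1$. Hence each mandatory container $c$ has a level $t=t(c)$ whose tickets contribute at least $t^{-2}$ to $z_c$.

On these container–ticket pairs, the numbers $z_{c\tau}/\omega_\tau$ sum to at least $2^t/t^2$ at each container and to at most one at each ticket. By integrality of bipartite flows, there are pairwise disjoint sets $T_c$ such that $T_c$ consists of $\lfloor2^t/t^2\rfloor$ tickets of level $t(c)$ with $z_{c\tau}>0$. We will shrink these sets in rounds.

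*Step 3: one round.* Suppose that the current sizes $N_c=|T_c|$ satisfy $N_c\ge36\cdot2^{(t(c)+1)/3}$. Let every slot toss a fair coin. For any collection of mandatory containers, let $B_c$ be an event determined by the coins in the slots of $T_c$, with $\Pr[B_c]\le2\exp(-N_c/18)$. We claim that all these events can be avoided.

Put $\xi_c=\exp(-N_c/36)$. Then $\xi_c\le\exp(-\omega_\tau^{-1/3})$ for every $\tau\in T_c$. The sets $T_c$ are disjoint, so by (2) the values $\xi_c$ of the containers with a ticket in a given slot sum to at most $1/150$. In particular, $N_c\ge180$.

Call two events neighbors if they share a slot. Using $1-\xi\ge\exp(-2\xi)$ for $0\le\xi\le1/2$, we obtain
$$\xi_c\prod_{c'\text{ a neighbor of }c}(1-\xi_{c'})\ \ge\ \exp\Big(-\frac{N_c}{36}-\frac{N_c}{75}\Big)\ \ge\ 2\exp\Big(-\frac{N_c}{18}\Big).$$
The Local Lemma proves the claim.

*Step 4: the rounds.* In round 0, use the claim to color the slots with two colors so that each $T_c$ has at least a third of its tickets in each color. Keep the provisional assignment on the color where it earns more, and cancel it on the other color. At least a quarter of the revenue of $y$ remains. Remove from each $T_c$ the tickets in slots of the kept color.

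In round $j\ge1$, each slot draws its $j$th bit. A ticket is removed if its codeword has a $j$th bit that differs from the drawn bit. Each ticket survives with probability at least $1/2$.

By (2), codewords at level $t$ have length at most $(t+1)/3$. So $T_c$ can lose tickets only in rounds $j\le(t(c)+1)/3$. In those rounds, use the claim to ensure that at least a third of $T_c$ survives. By (3), the size condition of Step 3 holds throughout, and every $T_c$ is nonempty at the end.

The surviving tickets in a slot have codewords that are prefixes of one string, so these codewords are equal. Give each mandatory container that is still unassigned one ticket from its set $T_c$. This completes the required assignment. ■

### 5.4 Proofs of the Upper Bounds

For an integer $h\ge1$, number the legs of a route from $0$ and cut them into consecutive *$h$-blocks* of $h$ legs, the last possibly shorter. Give each of the last three blocks its own color, and color the remaining blocks by their index modulo three. This uses at most six colors.

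Two stretches of fewer than $2h$ legs that start in different blocks of the same color are disjoint. Indeed, a stretch starting in block $j$, other than one of the last three, stays within blocks $j$, $j+1$ and $j+2$.

Both of the next two proofs use the following groups. For each $h\in\{\alpha,2\alpha,\dots,\beta/2\}$ and each $h$-block, the active options with $h\le\ell<2h$ that start in the block form a group of scale $h$. Its *class* is the pair consisting of $h$ and the color of the block. Distinct groups of one class on a route use disjoint legs.

**Proof. (Proposition 2)** On each route, choose the color of $(\beta/2)$-blocks in which the largest share of the given revenue starts. Declare active the options that start in blocks of this color, and make each such block a section. Since $\nu=1$, all options of an agent on a route start with the same leg, as Section 5.2 requires. Blocks of different scales are nested, so each group lies in one section. Let $y^*$ be the active part of the given booking. Its revenue is $V\ge V^\circ/6$.

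Put $e(h)=\min\{\log(h/\alpha),\log(\beta/h)\}$. Each value $e\ge0$ belongs to at most two scales, and hence to at most twelve classes. Give these classes codewords of length $4+\lceil2\log(e+2)\rceil$. A prefix-free code with these lengths exists by Kraft's inequality, since $\frac{12}{16}\sum_{e\ge0}(e+2)^{-2}<1$. Thus $8^{D_G}\le8^5(e+2)^6$.

For a group $G$ of scale $h$ on route $r$, define
$$x_G=\frac{H_G}{cap_r\sqrt{h\beta/\alpha}}.$$
Every container counted in $H_G$ starts in the block of $G$ and has $\alpha\le\ell<\beta$. We bound $x_G$ in two ways.

First, at most $cap_r$ of these containers use the last leg of the block. The others stay inside the block, so their total length is at most $h\,cap_r$. Since $\sqrt\ell\le\ell/\sqrt\alpha$, we get $H_G\le cap_r(\sqrt\beta+h/\sqrt\alpha)$. Therefore
$$x_G\le\sqrt{\alpha/h}+\sqrt{h/\beta}\le2\cdot2^{-e(h)/2}.\tag{4}$$

Second, every container that starts in an $\alpha$-block uses the last leg of that block. So $H_G$ counts at most $cap_r\,h/\alpha$ containers. If their total length is $O_G$, the Cauchy–Schwarz inequality gives $x_G^2\le O_G/(\beta\,cap_r)$.

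The containers starting in a section stay within $3\beta/2$ legs. Hence the values $x_G^2$ of one scale in one section sum to at most $3/2$. With (4), this yields
$$\sum_{G\text{ in a section}}x_G^3\ \le\ 6\sum_{e\ge0}2^{-e/2}\ <\ 21.\tag{5}$$

Apply Lemma 2 with $\Gamma=\sqrt{\beta/\alpha}/\varepsilon$, where $0<\varepsilon\le1$. Then $y(G)\le\omega_G\,cap_r$ with $\omega_G=\varepsilon x_G$. For a sufficiently small absolute constant $\varepsilon$, inequality (4) gives the first condition in (2). Inequality (5) and the bound $\exp(-\omega^{-1/3})\le9!\,\omega^3$ give the second.

Lemma 3 now supplies a feasible booking with revenue at least $V/(4\Gamma)$. It is implementable by Lemma 2(iii). We may take $c_0=\varepsilon/24$. ■

**Proof. (Theorem 2(b))** Take $\alpha=1$ and $\beta=2^{\lfloor\log m\rfloor+1}$, so that $f_{\alpha,\beta}$ is the square-root incentive. Make all options active, make each route one section, and let $y^*$ solve *CP*. There are at most $12\log m$ classes. Give them distinct codewords of a common length $D$ with $2^D\le24\log m$.

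A group of scale $h$ has at most $h$ agents, and each ships at most $\nu\,cap_r$ containers on route $r$. All containers on the route have total length at most $m\,cap_r$. By Cauchy–Schwarz, $H_G\le cap_r\sqrt{h\nu m}$.

Apply Lemma 2 with $\Gamma=C\sqrt{\nu m}\log^3m$, where $C\ge1$. We may then take $\omega_G=1/(C\log^3m)$ for every group. A route has at most $m^2$ groups, so (2) holds for a sufficiently large absolute constant $C$. Lemmas 2 and 3 bound the loss by $4\Gamma$. ■

**Proof. (Theorem 2(c))** If $\nu>\sqrt m$, Proposition 1 suffices. Otherwise put $h=\lceil\sqrt m/\nu\rceil\le2\sqrt m/\nu$. The first incentive is total revenue. The second pays $p$ if $\ell\le h$ and zero otherwise.

Split an optimal *CP* booking into a long part with $\ell>h$ and a short part, with revenues $V_1$ and $V_2$. The long part has at most $m\,cap_r/h$ containers on route $r$. Scaling it by $h/m$ and applying Lemma 1 gives revenue at least $hV_1/m$ under the first incentive.

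For the second incentive, join two agents on a route if they have departures fewer than $h$ legs apart. This graph has maximum degree at most $2\nu(h-1)$, so it has a proper coloring with $2\nu h$ colors. On each route, give the limit $cap_r$ to every agent of the color that carries the most short revenue, and give zero to the others.

Agents of one color use disjoint legs, so every response is feasible. The short bookings of the chosen agents on each route, divided by $\nu$, respect the limits. By integrality of *AP*, the revenue is at least $V_2/(2\nu^2h)$. The loss is therefore at most $m/h+2\nu^2h\le5\nu\sqrt m$. ■

**Proof. (Remark 1)** In Lemma 2 we now have $p_k\le\sqrt{\ell_k^r}\,w_k^r\le2p_k$. This changes (ii) to $V/(2\Gamma)$ and leaves the rest intact. In the proofs of Proposition 1 and Theorem 2(c), the lower bounds on commission remain valid, and revenue is at least half the commission. Each agent has finitely many bookings, so generic multipliers give them distinct total commissions. ■

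### 5.5 Proofs of Theorem 1 and Theorem 2(a)

**Proof. (Theorem 1)**

*Upper bound.* Let $q=\lfloor(\log m)/\kappa\rfloor+1$, and use the bands $[2^{(t-1)q},2^{tq})$ for $t=1,\dots,\kappa$. They cover all lengths up to $m$. One of them carries at least $F_{CP}/\kappa$ of the revenue of an optimal *CP* booking. By Proposition 2, the loss is at most
$$\kappa\,2^{q/2}/c_0\le\sqrt2\,\kappa\,m^{1/(2\kappa)}/c_0.$$
For $K=1$, the only band incentive is the square-root incentive.

*The examples.* Fix incentives $f_1,\dots,f_K$, repeating some if the menu is smaller. Let $J=\lfloor\log_4(m/2)\rfloor$ and $N=2\cdot4^J$, so that $N\le m<8\cdot4^J$.

A container of *type* $j\in\{0,\dots,J\}$ has $4^j$ legs and a price $p_j\in[2^j,2^{j+1})$. Choose these prices one at a time so that, under each $f_t$, the positive commissions of different types are distinct. Each choice has only finitely many forbidden values, by strict monotonicity.

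Each $f_t$ ranks the types by commission, with unpaid types last in a fixed order. Let $\mathrm{top}_t(S)$ be the first member of a set $S$ of types in this ranking. Let $g_t$ be the first of all types.

For $x\in S$, the instance $I(x,S)$ is a cycle of $N$ ports with capacity one. Every $4^x$th port has one container of each type in $S$, and the other ports have no demand. Booking all containers of type $x$ shows that $F_{CP}\ge N2^{-x}$.

In a feasible booking, each agent books at most one container. Under $f_t$, this container must have type $j=\mathrm{top}_t(S)$. At most $N/\max\{4^x,4^j\}$ such containers fit. Hence
$$F_{f_t}\le2N2^{-x}E_t(x,S),\qquad\text{where }E_t(x,S)=2^{-|x-\mathrm{top}_t(S)|}.\tag{6}$$

*A single route.* Let $\Delta=\lfloor J/K\rfloor$. If $\Delta\ge1$, take $S=\{0,\Delta,\dots,K\Delta\}$. Some $x\in S$ differs from all $K$ values $\mathrm{top}_t(S)$. By (6), the loss on $I(x,S)$ is at least $2^{\Delta-1}=\Omega(m^{1/(2K)})$. If $\Delta=0$, then $m^{1/(2K)}$ is bounded and the claim is trivial.

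*Several routes.* Let $\mu$ range over distributions on pairs $(x,S)$, and let $\pi$ range over distributions on $\{1,\dots,K\}$. By the minimax theorem,
$$v:=\min_\mu\max_t\sum_{(x,S)}\mu(x,S)E_t(x,S)=\max_\pi\min_{(x,S)}\sum_t\pi_tE_t(x,S).$$
Take a rational optimal $\mu$ with common denominator $Q$. Form the disjoint union of $Q\mu(x,S)2^x$ copies of each $I(x,S)$. Then $F_{CP}\ge QN$, while (6) gives $F_{f_t}\le2QNv$ for every $t$. The loss is thus at least $1/(2v)$.

Taking $S$ to be the set of all types and $x$ uniform gives $v\le3/(J+1)$. If $J<30K$, then $\kappa\ge J/30$, and so $\kappa m^{1/(2\kappa)}=O(J+1)$. This proves the theorem in that case.

Suppose now that $J\ge30K$, so that $\kappa=K$. Put $s=\lfloor J/K\rfloor-28\ge2$. We show that $v\le2^{-s}/K$, which gives a loss of $\Omega(Km^{1/(2K)})$.

Fix $\pi$, and write $u^+=\max\{u,0\}$. For every integer $x$, define
$$Y(x)=K\sum_t\pi_t\,2^{-(|x-g_t|-s)^+/2},\qquad z(x)=2\lceil Y(x)\rceil,\qquad R(x)=s+z(x).$$
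Consider any $K$ integers that are pairwise at least $s$ apart. On either side of $g_t$, their terms $2^{-(|x-g_t|-s)^+/2}$ sum to at most $1+1+\frac12+\frac14+\dots=3$. Their values $Y$ therefore sum to at most $6K$, and their values $z$ sum to at most $14K$.

Let $x_0=0$, and let $x_{i+1}$ be the least integer $x$ with $x-x_i\ge\max\{R(x_i),R(x)\}$. It exists because $R$ is bounded. By minimality,
$$s\le x_{i+1}-x_i\le s+z(x_i)+z(x_{i+1}-1).$$
Sum over $i=0,\dots,K-1$, applying the preceding bound to the points $x_i$ and to the points $x_{i+1}-1$. We obtain $x_K\le Ks+28K\le J$. So $x_0,\dots,x_K$ are types.

Let $S_i$ consist of $x_i$ and all types at distance at least $R(x_i)$ from $x_i$. Each $S_i$ contains all of $x_0,\dots,x_K$. Consequently, for each $t$, the equality $\mathrm{top}_t(S_i)=x_i$ holds for at most one $i$. There are $K+1$ indices, so for some $i$ it fails for every $t$.

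Write $x=x_i$ and $S=S_i$ for this index. Then $|x-\mathrm{top}_t(S)|\ge R(x)$ for every $t$. Moreover, if $|x-g_t|\ge R(x)$, then $g_t\in S$ and $\mathrm{top}_t(S)=g_t$. In either case,
$$|x-\mathrm{top}_t(S)|\ \ge\ \max\{R(x),|x-g_t|\}\ \ge\ s+\frac{z(x)}2+\frac{(|x-g_t|-s)^+}2 .$$
It follows that
$$\sum_t\pi_tE_t(x,S)\ \le\ 2^{-s}\,2^{-\lceil Y(x)\rceil}\,\frac{Y(x)}K\ \le\ \frac{2^{-s}}K .$$
Since $\pi$ was arbitrary, $v\le2^{-s}/K$. ■

**Proof. (Theorem 2(a))** Let $q=\lfloor\sqrt{m/(2\nu)}\rfloor\ge1$. The route has capacity one and begins with the distinct ports $1,\dots,q,1',\dots,q'$. For each $i\le q$, it continues with $\nu-1$ further pieces, each consisting of port $i$ followed by $q$ new ports. It then returns to port $1$. Each port is visited at most $\nu$ times, and the number of legs is
$$2q+q(\nu-1)(q+1)\le2\nu q^2\le m.$$

Agent $i$ has two containers for port $i'$ at price $1+\eta$. He also has one container at price $1$ for the last port of each of his further pieces. The containers of price $1$ use disjoint legs, so $F_{CP}\ge q(\nu-1)$.

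Every O-D pair uses exactly $q$ legs. Any incentive therefore either pays nothing or makes agent $i$ book the containers for $i'$ first. All containers of price $1+\eta$ use the leg $(q,1')$. Hence an implementable booking contains at most one container, and its revenue is at most $1+\eta$.

Since $q(\nu-1)\ge\sqrt{\nu m}/(4\sqrt2)$, the loss is at least $\sqrt{\nu m}/6$ for small $\eta>0$. ■
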